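# Undecidability of discrete time three-parameter optimal stopping problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal stopping of two independent finite Markov chains, each with its own clock, is solved by a Bellman equation. We show that optimization over all stopping points in three parameters admits no such solution, even when the third chain is one toss of a coin. For one fixed triple of finite absorbing chains it is undecidable, given an integer reward, whether immediate stopping is optimal, and no finite system of algebraic or exponential equations and inequalities describes the value as a function of the reward. For finite absorbing chains with rational data, the stopping regions of polynomial families of rewards over a cube are exactly the effectively closed sets. The finite horizon problem is NEXP-complete.

**Keywords:** Bellman equation \* effectively closed set \* multiparameter optimal stopping \* stopping point \* tactic \* undecidability

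## 1 Introduction

Let $\mathbf N=\{0,1,2,\dots\}$, and order $\mathbf N^d$ coordinatewise. For $i=1,\dots,d$, let $X^i$ be a Markov chain with a finite state space $E^i$, a rational transition operator $T^i$ and a fixed initial state. We suppose that the chains are independent and that $X^i$ reaches an absorbing state at an almost surely finite time $\zeta^i$. We call these data a *model*, and put

$$X(z)=(X^1(z_1),\dots,X^d(z_d))\in E=E^1\times\dots\times E^d,\qquad x_0=X(0).$$

Let $\mathcal F_z$ be generated by $X(z')$, $z'\le z$. A *stopping point* is an $\mathbf N^d$-valued random variable $\sigma$ such that $\{\sigma=z\}\in\mathcal F_z$ for all $z$. The optimal stopping problem for a reward $g:E\to\mathbf R$ is to determine

$$S(g)=\sup_\sigma\mathbb E\,g(X(\sigma))\tag{1}$$

and a stopping point which attains it. Rewards are real-valued unless we say otherwise.

A *tactic* advances one chain at a time, and uses the observations already made to choose the next chain or to stop. The optimal value over tactics is $V_g(x_0)$, where $V_g$ is the smallest solution of the Bellman equation

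$$V=\max\{g,T^1V,\dots,T^dV\}.\tag{2}$$

For $d=2$, every stopping point comes from a tactic (Krengel and Sucheston [7], Mandelbaum and Vanderbei [9]). Hence $S(g)=V_g(x_0)$. This value is piecewise linear in $g$, rational for rational $g$, and computable by linear programming. Tanaka [12] studied existence, uniqueness and representation of solutions of (2) for two chains on general state spaces. Dalang, Trotter and de Werra [3] related two-parameter stopping points to perfect graphs. See Cairoli and Dalang [2] for a systematic account.

For $d=3$ it has long been known that a stopping point need not come from a tactic (see [2, 7, 9]). For example, take three coins and write $*$ for a coin which is not tossed. The patterns

$$01*,\quad *01,\quad 1{*}0,\quad 000,\quad 111$$

partition the outcomes, but none of the coins can be tossed first. Thus (2) does not solve (1). This leaves open whether some other equation, perhaps with many auxiliary unknowns, or some other algorithm does so.

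Our purpose is to answer this question in the negative and to describe exactly what can occur. All of the following happens when $X^3$ is a single toss of a fair coin.

- Let $g_t$ be a rational polynomial family of rewards, $t\in[0,1]^k$. Its *stopping region* is the set of $t$ for which immediate stopping is optimal. The possible stopping regions are exactly the effectively closed sets (Theorem 5.1).
- For one fixed model, the equality $S(g)=g(x_0)$ is undecidable, and $g\mapsto S(g)$ is not definable in any o-minimal expansion of the real field (Theorem 5.2).
- With rational data, the value may be transcendental, and there may be no computable optimal stopping point. If the reward $-\infty$ is also allowed, the finite values are exactly the upper semicomputable reals (Section 6).
- With a finite horizon the problem is NEXP-complete (Theorem 7.1).

Undecidability also holds for nine simple random walks on a fixed interval (Theorem 7.2). These statements concern exact solution. For a real-valued rational reward, $S(g)$ can be approximated to any accuracy (Lemma 2.2).

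We know of no earlier undecidability result for (1). The closest results concern other control problems: undecidability for partially observed decision processes (Madani, Hanks and Condon [8]), and NEXP-completeness for decentralized control (Bernstein, Givan, Immerman and Zilberstein [1]). From [1] we borrow the idea of checking two copies of a labelling against each other. Section 6 is patterned on results of Hanf [4] and of Hochman and Meyerovitch [5] for tilings. We also use the standard encoding of a Turing machine by its space-time diagram, as in [4], and the coding of pairs by $2^i3^s$, as in Minsky [10].

## 2 Stopping points and tilings

This section gives a combinatorial description of stopping points and shows what can be computed.

**Definition 2.1** *A history of a chain is a finite path of positive probability which starts at the initial state and is not continued after absorption. It is complete if it ends in an absorbing state. A box is a $d$-tuple of histories, one for each chain, and is regarded also as the event that these histories occur. An outcome is a box of complete histories. A tiling is a partition of the set of outcomes into boxes, called its tiles.*

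We take the countable set of outcomes as the sample space. Every outcome has positive probability.

The atom of $\mathcal F_z$ containing a given outcome is the box of its histories of lengths $z\wedge\zeta$. A map $\sigma$ is a stopping point exactly when, whenever it equals $z$ at an outcome, it equals $z$ throughout this box. It follows that $\sigma\wedge\zeta$ is again a stopping point. It has the same final state as $\sigma$, so we assume from now on that $\sigma\le\zeta$. Stopping points then correspond bijectively to tilings, and $X(\sigma)$ is the final state of the tile which occurs.

We recall the two-parameter result of [7, 9] in this language.

**Lemma 2.1** *If $d\le2$, every stopping point comes from a tactic.*

**Proof.** Let $d=2$, and suppose that the box reached so far is not a tile. Inside it, a tile which does not advance $X^1$ would meet a tile which does not advance $X^2$. So one chain is advanced by all the tiles inside it. Advance that chain and repeat. The procedure ends within $\zeta^1+\zeta^2$ steps. □

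**Definition 2.2** *A set $K\subset\mathbf R^k$ is effectively closed if some algorithm enumerates open rational rectangles whose union is $\mathbf R^k\setminus K$. A real number is upper semicomputable if some algorithm enumerates the rationals greater than it.*

**Lemma 2.2** *Let $\mathcal L$ be the set of laws of $X(\sigma)$, as $\sigma$ ranges over the stopping points of a model.*

(i) *$\mathcal L$ is compact. In particular, the supremum in* (1) *is attained.*

(ii) *Given a rational $\epsilon>0$, one can compute a finite set of rational laws which is $\epsilon$-dense in $\mathcal L$.*

(iii) *If $F(t,\mu)$ is built from rational polynomials and absolute values, then the set $\{t\in[0,1]^k:\max_{\mu\in\mathcal L}F(t,\mu)=0\}$ is effectively closed.*

**Proof.** At each outcome, $\sigma$ has finitely many possible values. The requirements defining a stopping point involve two outcomes at a time. So the stopping points form a compact set under pointwise convergence, and dominated convergence gives (i).

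Given a tiling, keep the tiles whose histories all have length at most $n$, and cover the rest by atoms of $\mathcal F_{(n,\dots,n)}$. This changes $X(\sigma)$ with probability at most $\mathbb P(\max_i\zeta^i>n)$, which is computable and tends to zero. The stopping points bounded by $(n,\dots,n)$ can be listed. This proves (ii).

By (ii), the maximum in (iii) can be approximated to any accuracy at rational $t$. It also has a computable Lipschitz constant on the cube. So we can enumerate rational rectangles which avoid its zero set and cover the complement. □

## 3 The effect of one coin toss

In this section we show that one coin toss lets each chain be stopped with knowledge of the whole path of the other.

**Definition 3.1** *A chain is fair if each non-absorbing state has two successors, each of probability $1/2$. A coin model is a model with $d=3$ in which $X^1,X^2$ are fair and $X^3$ jumps from $*$ to one of two absorbing states $0,1$ with equal probability.*

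Let $\xi,\eta$ be independent finite fair absorbing chains, with final states $\bar\xi,\bar\eta$. A *cell* is a pair consisting of a complete history of $\xi$ and one of $\eta$. Let $I_1,I_2$ be disjoint finite sets. Let $D_i$ be a set of states of $\xi$ for $i\in I_1$, and a set of states of $\eta$ for $i\in I_2$.

**Definition 3.2** *A policy assigns to each $i\in I_1$ and each complete history of $\eta$ a family, possibly empty, of histories of $\xi$ ending in $D_i$, none of which extends another. On a cell we put $v_i=1$ if its $\xi$-history extends or equals a member of the family assigned to $i$ and its $\eta$-history, and $v_i=0$ otherwise. For $i\in I_2$ the policy does the same with $\xi$ and $\eta$ interchanged.*

Take a Boolean circuit made of one or more NOR gates, with inputs $v_i$, $i\in I_1\cup I_2$. Denote the values of its gates by $v_i$, $i\in I_3$. For real functions $\lambda=(\lambda_i)_{i\in I_3}$ of the final states, put

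$$u_\lambda=\sum_{i\in I_3}\lambda_i(\bar\xi,\bar\eta)\,v_i,\qquad \|\lambda\|=\sum_{i\in I_3}\max|\lambda_i|.$$

**Proposition 3.1** *From the chains, the sets $D_i$ and the circuit one can construct, in polynomial time, a coin model, a set $A\subset E$, a rational $\delta>0$ and a linear map $\lambda\mapsto g_\lambda$ with nonnegative rational coefficients, having the following properties.*

(i) *For every policy there is a stopping point $\sigma$ such that $X(\sigma)\in A$ always, and $\mathbb E\,g_\lambda(X(\sigma))=\mathbb E\,u_\lambda$ for all $\lambda$.*

(ii) *For every stopping point $\sigma$ there is a policy such that, for all $\lambda$,*

$$|\mathbb E\,g_\lambda(X(\sigma))-\mathbb E\,u_\lambda|\le 2\delta^{-1}\|\lambda\|\;\mathbb P(X(\sigma)\notin A).\tag{3}$$

**Proof.** For each gate $v_i=\mathrm{NOR}(v_j,v_{j'})$, introduce three new Boolean variables $y,y',y''$ and the equations

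$$v_j+v_i+y=1,\qquad v_{j'}+v_i+y'=1,\qquad v_i+y+y'+y''=1.$$

For given $v_j,v_{j'}$ these have exactly one Boolean solution, and in it $v_i$ is the value of the gate. Name all the variables, old and new, $v_1,\dots,v_N$. We obtain a system

$$\sum_{i\in c}v_i=1\qquad(c\in\mathcal C)\tag{4}$$

which has exactly one Boolean solution for each input vector. Let $\mathcal C'$ consist of the singletons $\{i\}$, $i\in I_2$. It is disjoint from $\mathcal C$.

*The model.* To *select* from a list means to go through it in order, accepting or discarding the current item on a fair toss, until an item is accepted or only one is left. Each toss takes one unit of time.

The chain $X^1$ follows $\xi$ to its final state, then selects $c\in\mathcal C\cup\mathcal C'$, and then selects $a$ from the list $N,N-1,\dots,0$. The chain $X^2$ follows $\eta$ to its final state and then selects $b$ from $1,2,\dots,N+1$. During the selections, the state records $\bar\xi$ or $\bar\eta$ and all subsequent tosses. After them the chain is absorbed. Let $\varepsilon$ be the final state of $X^3$.

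An outcome is a cell together with a quadruple $(c,a,b,\varepsilon)$, and the quadruple is independent of the cell. Let $\delta$ be the least probability of a quadruple. The information $a\le i$ and the information $b\ge i$ are intermediate stages of the selections. Call an outcome a *corner* if $c\in\mathcal C$ and $(a,b,\varepsilon)=(0,N+1,1)$.

We admit six kinds of boxes.

| Kind | What the box specifies | Index |
|---|---|---|
| horizontal ray | a history of $\xi$ ending in $D_i$; a complete history of $\eta$ and $b=i$; $\varepsilon=0$ | $i\in I_1$ |
| vertical ray | a complete history of $\xi$, $c=\{i\}$ and $a=i$; a history of $\eta$ ending in $D_i$; $\varepsilon=1$ | $i\in I_2$ |
| bar | a cell, $b=i$, $\varepsilon=0$ | $i\le N$, $i\notin I_1$ |
| block | a cell, a value $c\in\mathcal C$, $a\le i\le b$, $\varepsilon=1$ | $i\in c$ |
| pin | a cell, a value $c\in\mathcal C\cup\mathcal C'$, $a=b=i$; the coin is not tossed | $i\in c$ |
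| filler | one outcome which is not a corner and lies in no pin | |

The final state of a box determines whether it is admitted, and if so its kind and index. Let $A$ be the set of final states of admitted boxes. At the final state of a bar of index $i\in I_3$, put

$$g_\lambda=\lambda_i(\bar\xi,\bar\eta)/\mathbb P(b=i,\varepsilon=0).$$

Put $g_\lambda=0$ elsewhere. Thus a bar of index $i\in I_3$ contributes $\lambda_i(\bar\xi,\bar\eta)$ to the conditional expected reward on its cell.

*Proof of* (i). Take the rays specified by the policy. In each cell extend its inputs to the solution $v$ of (4). If $v_i=1$, take the bar of index $i$ (when $i\notin I_1$) and all blocks of index $i$. If $v_i=0$, take all pins of index $i$.

We check disjointness within a cell. Distinct pins are disjoint. On $\{\varepsilon=0\}$, the rays and bars occupy the sets $\{b=i\}$ with $v_i=1$, while the chosen pins have $b=i$ with $v_i=0$. On $\{\varepsilon=1\}$, there is one block for each $c\in\mathcal C$, by (4), and at most one ray for each $c\in\mathcal C'$. A block or vertical ray of index $i$ meets only pins of index $i$, and those were not taken.

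The chosen boxes cover every corner and every outcome lying in a pin. So fillers complete them to a tiling. Its expected reward is $\mathbb E\,u_\lambda$.

*Proof of* (ii). The rays among the tiles of $\sigma$ are disjoint, so they define a policy. Call a cell *good* if all its outcomes lie in admitted tiles. In a good cell put $\tilde v_i=1$ if $\{b=i,\varepsilon=0\}$ lies in a horizontal ray or a bar of the tiling, and $\tilde v_i=0$ otherwise. Clearly $\tilde v_i=v_i$ for $i\in I_1$.

Let $i\in c$. The only admitted boxes containing $(c,i,i,0)$ are the corresponding pin and the horizontal rays or the bar of index $i$. Hence this pin is a tile exactly when $\tilde v_i=0$.

Now consider the other outcome $(c,i,i,1)$ of the pin. If $c\in\mathcal C'$, the only other admitted boxes containing it are vertical rays of index $i$. Hence $\tilde v_i=v_i$ for $i\in I_2$. If $c\in\mathcal C$, the only other such box is the block with data $(c,i)$. Hence this block is a tile exactly when $\tilde v_i=1$.

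The corner belonging to $c\in\mathcal C$ lies in all the blocks $(c,i)$, $i\in c$, and in no other admitted box. So exactly one of these blocks is a tile, and $\tilde v$ solves (4). By uniqueness, $\tilde v=v$. The conditional expected reward on a good cell is therefore $u_\lambda$.

On any cell, both $u_\lambda$ and the conditional expected reward are at most $\|\lambda\|$ in absolute value. The cells which are not good have total probability at most $\delta^{-1}\mathbb P(X(\sigma)\notin A)$. This gives (3). □

We now specialize to a deterministic optimization problem on $\mathbf N^2$. Give the cell $(m,n)\in\mathbf N^2$ the *weight* $2^{-m-n-2}$.

**Definition 3.3** *A configuration $f$ of size $l$ consists of maps $f_1,\dots,f_l,f_1',\dots,f_l':\mathbf N\to\mathbf N\cup\{\infty\}$, called pointers. Its view at $(m,n)$ is the vector*

$$\big(\operatorname{sgn}(n-f_i(m)),\ \operatorname{sgn}(m-f_i'(n))\big)_{i\le l}\in\{-1,0,1\}^{2l}.$$

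*For a real function $\rho$ of the view, put $\|\rho\|=\max|\rho|$ and*

$$J_\rho(f)=\sum_{m,n}2^{-m-n-2}\rho(\text{view of }f\text{ at }(m,n)).$$

**Proposition 3.2** *For each $l\ge1$ there are a coin model in which no chain returns to its initial state, a rational function $p\ge0$ on $E$, and a linear map $\rho\mapsto\hat\rho\in\mathbf R^E$ with nonnegative rational coefficients, having the following properties.*

(i) *For every configuration $f$ there is a stopping point $\sigma\ne0$ such that $p(X(\sigma))=0$, and $\mathbb E\,\hat\rho(X(\sigma))=J_\rho(f)$ for all $\rho$.*

(ii) *For every stopping point $\sigma$ there is a configuration $f$ such that, for all $\rho$,*

$$|\mathbb E\,\hat\rho(X(\sigma))-J_\rho(f)|\le\|\rho\|\;\mathbb E\,p(X(\sigma)).$$

*Consequently,*

$$S(\hat\rho-Lp)=\sup_fJ_\rho(f)\qquad\text{whenever }L\ge\|\rho\|.\tag{5}$$

**Proof.** Let $\xi,\eta$ be copies of the following chain, started at $o$. From $o$ or $s_0$ it moves to $\bar s_0$ or $s_1$. From $s_1$ it moves to $\bar s_1$ or $s_0$. The states $\bar s_0,\bar s_1$ are absorbing.

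Index a complete history by $m$ if it has length $m+1$. It has probability $2^{-m-1}$, and its final state records the parity of $m$. There is one incomplete history of each length $j$, and history $m$ extends it exactly when $m\ge j$.

For each primed pointer $f'$, put two indices in $I_1$, with the sets $\{o,s_0\}$ and $\{s_1\}$. For these indices a policy chooses, for each $n$, an even time $\tau_0(n)$ and an odd time $\tau_1(n)$, either of which may be $\infty$. The corresponding inputs are $1_{\{m\ge\tau_0(n)\}}$ and $1_{\{m\ge\tau_1(n)\}}$. Put $f'(n)=\min\{\tau_0(n),\tau_1(n)\}$, and call the sum of the two inputs minus one the *apparent sign*. Treat the unprimed pointers symmetrically, using $I_2$. The apparent signs form the *apparent view*.

Call a cell *defective* if, for some primed pointer and some $j\in\{0,1\}$,

$$\tau_j(n)\le m<\tau_{1-j}(n)\quad\text{and}\quad m\not\equiv j\pmod 2,$$

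or if the symmetric statement holds for an unprimed pointer. This depends only on the inputs and the final states.

Suppose that $\tau_0(n),\tau_1(n)$ are consecutive integers or both infinite. Then this pointer causes no defect in row $n$, and the apparent sign equals $\operatorname{sgn}(m-f'(n))$. Hence every configuration comes from a policy without defects whose apparent view is correct.

In every other case the cell $(f'(n)+1,n)$ is defective. The apparent sign can be wrong only on the cells $(m,n)$ with $m>f'(n)$, whose total weight is twice that of this defective cell. Summing over rows and pointers, we get for every policy

$$|\mathbb E\,\rho(\text{apparent view})-J_\rho(f)|\le8l\,\|\rho\|\;\mathbb P(\text{defective}).\tag{6}$$

Apply Proposition 3.1 to a circuit which has, for each of the $2^{4l}$ input vectors, a gate indicating that vector. Using these gates, every function $u$ of the inputs and final states is some $u_\lambda$ with $\|\lambda\|\le2^{4l}\max|u|$. Write $g[u]$ for the corresponding $g_\lambda$. The map $u\mapsto g[u]$ is linear with nonnegative rational coefficients. Put

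$$\hat\rho=g[\rho(\text{apparent view})],\qquad p=8l\,g[1_{\text{defective}}]+(8l+1)\,2^{4l+1}\delta^{-1}\,1_{E\setminus A}.$$

Proposition 3.1 (i) gives (i), since $x_0\notin A$. Applying (3) to both $\rho(\text{apparent view})$ and $1_{\text{defective}}$, and using (6), gives (ii). □

## 4 Computation by pointers

Here we show that a single condition on the view can enforce an arbitrary computation. We keep track of what is enforced when the condition holds only near the origin.

**Definition 4.1** *A program is a finite collection of pointers together with a condition on the view. A cell is valid for a configuration if the condition holds there. The range of the configuration is the largest $r\le\infty$ such that all cells with $m,n<r$ are valid. The configuration is perfect if $r=\infty$.*

*A relation between $m$ and $n$ is testable if there are a program having a perfect configuration, and a Boolean function of its view, such that for every configuration this function equals the truth value of the relation at all cells with $m,n<r$.*

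The numbers of primed and unprimed pointers can always be made equal by adding unused ones. If $e$ denotes the total weight of the invalid cells, then

$$4^{-r}\le4e,\tag{7}$$

because for $r<\infty$ there is an invalid cell with $m,n\le r$.

We combine programs by using separate pointers and imposing all the conditions. Thus testable relations are closed under Boolean operations and under interchange of $m$ and $n$. When a testable relation occurs in a condition, it stands for its test, and its program is understood to be included.

**Lemma 4.1** *Let $C=\{c_0<c_1<\cdots\}\subset\mathbf N$ be infinite. If $m\in C$ is testable, then so is $m=c_n$.*

**Proof.** Add pointers $f,f'$ and the conditions

$$\operatorname{sgn}(m-f'(n))=-\operatorname{sgn}(n-f(m))\ \text{ if }m\in C,\qquad f'(n)\ne m\ \text{ if }m\notin C.$$

They hold everywhere when $f'(j)=c_j$ and $f(c_j)=j$ for all $j$.

Conversely, we show by induction that these equalities hold whenever $c_j<r$. Note that $j\le c_j$. For $i<j$, the cell $(c_i,j)$ gives $f'(j)>c_i$, and the cell $(c_j,i)$ gives $f(c_j)>i$. Also $f'(j)\notin[0,r)\setminus C$. Hence $f'(j)\ge c_j$ and $f(c_j)\ge j$. At $(c_j,j)$ the two signs are therefore nonpositive. They are opposite, so both vanish.

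Let $m,n<r$. If $m\notin C$, then $f'(n)\ne m$. If $m=c_j$, then $f'(n)=m$ exactly when $n=f(c_j)=j$. So $f'(n)=m$ is the required test. □

Pointers can also store data. Take pointers $f_1,f_2$ with the condition that exactly one of $f_1(m)\le n$ and $f_2(m)\le n$ holds. The bit $1_{\{f_1(m)<f_2(m)\}}$ depends only on $m$, and it can be read from the view at *every* valid cell $(m,n)$. Any sequence of bits can be stored, using the values $0$ and $\infty$. Through a fixed surjection, several bits represent a letter $\gamma(m)$ of a finite alphabet. Primed pointers likewise store letters $\gamma'(n)$.

By Lemma 4.1 with $C=\mathbf N$, the relation $m=n$ is testable. A *label* is a pair $\gamma,\gamma'$ as above, with the condition that $\gamma(m)=\gamma'(n)$ if $m=n$. Thus $\gamma=\gamma'$ on $[0,r)$.

**Lemma 4.2** *The relations $m=2n$, $m=3n$ and $m=2^n$ are testable. So is $m\in C$, if $C$ is eventually periodic, or the set of powers of two, or $G=\{2^i3^s:i,s\in\mathbf N\}$.*

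**Proof.** The condition $f'(n)\le m$ forces $f'(n)=0$ for $n<r$, and then $f'(n)=m$ tests $m=0$. By Lemma 4.1, $m=n+1$ is testable.

For an eventually periodic set $C$, membership of $m$ is determined by $Q^m(\gamma_0)$, where $Q$ is a self-map of a finite set. Use a label with the conditions $\gamma(m)=\gamma_0$ if $m=0$, and $\gamma(m)=Q(\gamma'(n))$ if $m=n+1$. Lemma 4.1 now gives $m=2n$ and $m=3n$.

For $G$, use a binary label. Require $\gamma(0)=0$, require $\gamma(m)=1_{\{m=1\}}$ if $m$ is prime to $6$, and require $\gamma(m)=\gamma'(n)$ if $m=2n$ or $m=3n$. The indicator of $G$ satisfies these conditions, and by induction they force $\gamma=1_G$ on $[0,r)$.

For the powers of two, replace $6$ by $2$ and omit $m=3n$. Lemma 4.1 then gives $m=2^n$. □

For a sequence $\omega=(\omega_m)$ in $\{0,1\}^k$, put $\bar\omega=\sum_m2^{-m-1}\omega_m\in[0,1]^k$. We write $|\cdot|$ for the Euclidean norm.

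**Lemma 4.3** *Let $K\subset[0,1]^k$ be effectively closed. There are a program with a $\{0,1\}^k$-valued label $\omega,\omega'$, and a Boolean function $H$ of the view, such that:*

(i) *every sequence $\omega$ occurs in a perfect configuration;*

(ii) *if $H=1$ at a valid cell and $j=\min\{m,n\}<r$, then $|\bar\omega-t|\ge2^{1-j}$ for all $t\in K$;*

(iii) *if the configuration is perfect and $\bar\omega\notin K$, then $H=1$ at some cell.*

**Proof.** Take a deterministic Turing machine with a one-sided tape carrying $\omega$ on a read-only track. It enumerates the rectangles which make up the complement of $K$. It searches for an integer $q$ such that one of them contains the closed cube with centre $\sum_{m<q}2^{-m-1}\omega_m$ and half-side $2^{1-q}$. On finding one it halts, but not before time $q$.

The machine halts if $\bar\omega\notin K$. If it has halted by time $s$, then

$$|\bar\omega-t|\ge2^{-q}\ge2^{-s}\qquad(t\in K).\tag{8}$$

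Let $y(i,s)$ be the content of square $i$ at time $s$, including the state of the machine if the head is there. A halted machine remains unchanged. Put $y(-1,s)=\sharp$, a new letter. The letter $y(i,0)$ is determined by $\omega_i$ and by whether $i=0$. For a fixed map $F$ on triples of letters,

$$y(i,s+1)=F\big(y(i-1,s),y(i,s),y(i+1,s)\big).$$

Besides $\omega$, use three labels $\gamma_-,\gamma,\gamma_+$. Require $\gamma(m)=\sharp$ if $m\notin G$. If $m\in G$, require

$$\begin{aligned}
&\gamma(m)=y(n,0),\text{ computed from }\omega'_n, &&\text{if }m=2^n,\\
&\gamma_-(m)=\sharp &&\text{if }m\text{ is odd},\\
&\gamma_-(m)=\gamma'(n)\ \text{ and }\ \gamma_+'(n)=\gamma(m) &&\text{if }m=2n,\\
&\gamma(m)=F\big(\gamma_-'(n),\gamma'(n),\gamma_+'(n)\big) &&\text{if }m=3n.
\end{aligned}$$

Let $H=1$ when the letters $\gamma(m)$ and $\gamma'(n)$, as read from the view, both contain the halting state.

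Giving the three labels the values $y(i-1,s),y(i,s),y(i+1,s)$ at $2^i3^s$, and the value $\sharp$ elsewhere, proves (i).

In an arbitrary configuration we claim that

$$\gamma(j)=y(i,s)\qquad\text{whenever }j=2^i3^s<r,\tag{9}$$

where $y$ is the computation on $\omega$. For $s=0$ this is the first condition. For $s\ge1$, use induction on $j$ and put $n=j/3$. The second and third conditions give $\gamma_+(n)=\gamma(2n)$, and $\gamma_-(n)=\sharp$ or $\gamma(n/2)$ according as $i=0$ or $i>0$. Since $2n<j$, the induction hypothesis applies to all these letters. The fourth condition then gives (9).

Assertion (iii) follows from (9), on taking a diagonal cell. In the situation of (ii), $\gamma(j)=\gamma'(j)$ contains the halting state. So $j=2^i3^s$, and by (9) the machine has halted by time $s\le j-1$. Now apply (8). □

## 5 Stopping regions and the equation (2)

We can now determine the stopping regions of polynomial families. For $d\le2$ they are semialgebraic, since $S(g)$ is then piecewise linear in $g$.

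**THEOREM 5.1** *For $K\subset[0,1]^k$ the following are equivalent.*

(i) *$K$ is effectively closed.*

(ii) *There are a coin model and rewards $g_t$, each $g_t(x)$ being a polynomial in $t$ of degree at most two with rational coefficients, such that*

$$K=\{t\in[0,1]^k:\ S(g_t)=g_t(x_0)\}.\tag{10}$$

(iii) *The equality* (10) *holds for some model, with any number of parameters, and for rational polynomials of any degree.*

**Proof.** Clearly (ii) implies (iii), and (iii) implies (i) by Lemma 2.2.

Assume (i), and take the program of Lemma 4.3. Put $L=3k+4$, and define a function of the view by

$$\rho_t=\begin{cases}H-\langle\omega_m-t,\ \omega_n'-t\rangle&\text{at a valid cell},\\ -L&\text{at an invalid cell}.\end{cases}$$

Then $\|\rho_t\|\le L$ for $t\in[0,1]^k$. We shall prove that

$$\sup_fJ_{\rho_t}(f)\le0\quad\text{if and only if}\quad t\in K.\tag{11}$$

Since the weights form a product measure, every configuration satisfies

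$$\sum_{m,n}2^{-m-n-2}\langle\omega_m-t,\omega_n'-t\rangle=\langle\bar\omega-t,\bar\omega'-t\rangle.\tag{12}$$

If $t\notin K$, choose a perfect configuration with $\bar\omega=t$. By (12) and Lemma 4.3 (iii), it has $J_{\rho_t}>0$.

Now let $t\in K$, and take any configuration. Let $r$ be its range, $e$ the weight of its invalid cells, and $\theta$ the weight of its valid cells with $H=1$. Each inner product on the left of (12) is at most $k$ in absolute value. Hence

$$J_{\rho_t}\le\theta-\langle\bar\omega-t,\bar\omega'-t\rangle-(L-k)e.$$

The sequences $\omega,\omega'$ agree on $[0,r)$, so $|\bar\omega-\bar\omega'|^2\le k4^{-r}$. Therefore

$$\begin{aligned}\langle\bar\omega-t,\bar\omega'-t\rangle&=\tfrac12\big(|\bar\omega-t|^2+|\bar\omega'-t|^2-|\bar\omega-\bar\omega'|^2\big)\\&\ge\tfrac12|\bar\omega-t|^2-\tfrac k2\,4^{-r}.\end{aligned}$$

If $\theta>0$, let $j$ be the least value of $\min\{m,n\}$ over the valid cells with $H=1$. Then $\theta\le4^{-j}$. Either $j\ge r$ or Lemma 4.3 (ii) applies. So in all cases

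$$\theta\le4^{-r}+\tfrac14|\bar\omega-t|^2.$$

Combining these inequalities with (7), we obtain

$$J_{\rho_t}\le(1+\tfrac k2)4^{-r}-(2k+4)e\le0.$$

This proves (11).

Finally, take the model of Proposition 3.2. Put $g_t(x_0)=0$, and $g_t=\hat\rho_t-Lp$ at all other states. A stopping point other than $\sigma=0$ never stops at $x_0$. Hence Proposition 3.2 gives $S(g_t)=\max\{0,\sup_fJ_{\rho_t}(f)\}$, and (10) follows from (11). □

**THEOREM 5.2** *There is one coin model with the following properties.*

(i) *No algorithm decides, given $g:E\to\mathbf Z$, whether $S(g)=g(x_0)$.*

(ii) *No algorithm decides, given $g:E\to\mathbf Z$, whether $S(g)$ equals the value $V_g(x_0)$ obtained from* (2).

(iii) *The function $S:\mathbf R^E\to\mathbf R$ is not definable in any o-minimal expansion of the real field.*

**Proof.** The set

$$K=\{0\}\cup\{1/j:\ j\ge1,\text{ the $j$th Turing machine never halts}\}\tag{13}$$

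is effectively closed. Indeed, its complement is covered by $\mathbf R\setminus[0,1]$, the gaps $(1/(j+1),1/j)$, and a small interval around $1/j$ for each machine which halts. Take the model and rewards of Theorem 5.1.

Applied to a positive integer multiple of $g_{1/j}$, an algorithm as in (i) would solve the halting problem.

Since $g(x_0)\le V_g(x_0)\le S(g)$ and $V_g$ is exactly computable, an algorithm as in (ii) would give one as in (i).

If $S$ were definable, so would be $K$, by (10). But a subset of the line definable in an o-minimal structure is a finite union of points and intervals, whereas $K$ is countably infinite. □

**Remark 5.1** The real field with exponentiation is o-minimal (Wilkie [13]). So in this model the graph of $S$ cannot be described by finitely many equations and inequalities formed with real constants, arithmetic operations, $\max$, $\min$ and $\exp$. This remains true if finitely many auxiliary unknowns are allowed, and if one selects the smallest or largest solution. In this sense nothing can replace (2).

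**Remark 5.2** Undecidability persists with any rational discount factor $\beta\in(1/2,1)$. In the model above, $\kappa^i(x)=\mathbb E_x\beta^{-\zeta^i}$ is finite and rational. At non-absorbing states replace $T^i(x,y)$ by the stochastic kernel $T^i(x,y)\kappa^i(y)/(\beta\kappa^i(x))$. Add a constant to make $g\ge0$, so that waiting after absorption is useless, and then replace $g$ by $g/\kappa$, where $\kappa=\kappa^1\kappa^2\kappa^3$. Discount by $\beta^{\sigma_1+\sigma_2+\sigma_3}$. The factors telescope along each history, so the contribution of each box is its former contribution divided by $\kappa(x_0)$. Hence optimality of immediate stopping is unchanged.

## 6 Optimal stopping points and optimal values

We turn to the stopping points which reach a given set $B$ with certainty. When they exist, they are the optimal stopping points for the reward $1_B$.

**THEOREM 6.1** *A set $K\subset[0,1]^k$ is effectively closed if and only if there are a coin model, a set $B\subset E$ and a function $h:E\to\mathbf Q^k$ such that*

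$$K=\{\mathbb E\,h(X(\sigma)):\ \mathbb P(X(\sigma)\in B)=1\}.\tag{14}$$

*The "if" part holds for every model.*

**Proof.** For the "if" part, apply Lemma 2.2 (iii) to

$$F(t,\mu)=-\mu(E\setminus B)-\sum_i\Big|\int h_i\,d\mu-t_i\Big|.$$

Conversely, take the program of Lemma 4.3 and the model of Proposition 3.2. Let $\rho=1$ if the view is invalid or $H=1$, and $\rho=0$ otherwise. Let $w$ be the vector $\omega_m$ as read from the view. Put $B=\{\hat\rho=0,\ p=0\}$ and $h=(\hat w_1,\dots,\hat w_k)$.

Suppose that $X(\sigma)\in B$ almost surely. Proposition 3.2 (ii) gives a configuration with $J_\rho=0$ and $\mathbb E\,h_i(X(\sigma))=J_{w_i}$ for each $i$. It is perfect and has $H=0$ everywhere. So $\mathbb E\,h(X(\sigma))=\bar\omega$, and $\bar\omega\in K$ by Lemma 4.3 (iii).

If $t\in K$, take a perfect configuration with $\bar\omega=t$. By Lemma 4.3 (ii), it has $J_\rho=0$. Since $\hat\rho\ge0$, the stopping point of Proposition 3.2 (i) stops in $B$. It satisfies $\mathbb E\,h(X(\sigma))=t$. □

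**Corollary 6.1** (i) *The finite values $S(g)$ of coin models with rewards $g:E\to\mathbf Q\cup\{-\infty\}$ are exactly the upper semicomputable real numbers.*

(ii) *There are a coin model and a set $B$ with $S(1_B)=1$ such that optimal stopping points exist, but none is a computable function of the outcome.*

**Proof.** (i) After a rational affine change, the finite values of $g$ lie in $[0,1]$. If $S(g)$ is finite, it is the maximum of a set $K$ of the form (14), with $B=\{g>-\infty\}$. For rational $q\le1$, we have $\max K<q$ exactly when finitely many of the intervals enumerated for the complement of $K$ cover $[q,1]$. So $S(g)$ is upper semicomputable.

Conversely, let $\alpha$ be upper semicomputable. After adding an integer we may suppose that $\alpha\in[0,1]$. Apply Theorem 6.1 to $K=[0,\alpha]$, and put $g=h$ on $B$ and $g=-\infty$ elsewhere.

(ii) We use the classical example of a nonempty effectively closed set without computable points. For each $j\ge1$, remove from $[0,1]$ the open interval of radius $2^{-j-2}$ around the rational, if there is one, which the $j$th machine outputs on input $j+3$. The total length removed is at most $1/2$. If the $j$th machine approximates a number within $2^{-n}$ on each input $n$, then that number is removed.

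Apply Theorem 6.1 to the remaining set $K$. A computable optimal $\sigma$ would make $\mathbb E\,h(X(\sigma))$ a computable point of $K$. □

By Lemma 2.2, the value is a computable number when $-\infty$ is excluded. It still need not be algebraic.

**THEOREM 6.2** *There are a coin model and a reward $g:E\to\mathbf Q$ whose value is the transcendental number*

$$S(g)=\frac14\sum_{i\ge0}4^{-2^i}.$$

**Proof.** Take a program which tests both $m=n$ and whether $m$ is a power of two. By the proof of Lemma 4.1, it has pointers $f,f'$ with $f(j)=f'(j)=j$ for $j<r$. Let $\rho=-4$ at invalid cells. At valid cells let $\rho=1$ if $f(m)=n$, $f'(n)=m$ and the test for a power of two succeeds, and let $\rho=0$ otherwise.

A cell with $\rho=1$ and $\min\{m,n\}<r$ is of the form $(2^i,2^i)$. The cells with $\min\{m,n\}\ge r$ have total weight $4^{-r}$. By (7),

$$J_\rho\le\sum_i4^{-2^i-1}+4^{-r}-4e\le\sum_i4^{-2^i-1}.$$

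A perfect configuration gives equality. By (5), the reward $g=\hat\rho-4p$ has the stated value. The number $\sum_ia^{-2^i}$ is transcendental for every integer $a\ge2$ (Kempner [6]). □

## 7 Finite horizons and simple random walks

We finish with two classical settings. Call a model *acyclic* if no chain can revisit a non-absorbing state. Its horizon is then at most its number of states, and for $d=2$ backward induction solves (1) in polynomial time.

**THEOREM 7.1** *Given an acyclic coin model and a set $B\subset E$, it is NEXP-complete to decide whether $S(1_B)=1$. In particular, no polynomial time algorithm decides this.*

**Proof.** There are at most exponentially many outcomes. So a tiling can be guessed and checked in exponential time.

For hardness we use the following problem, which is NEXP-complete (Papadimitriou and Yannakakis [11]): given a Boolean circuit computing adjacency in a graph on $\{0,1\}^q$, decide whether the graph is 3-colourable.

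Let $\xi$ produce $q$ fair bits $m=(m_1,\dots,m_q)$ and then be absorbed, its state at time $j\ge1$ being $(j,m_j)$. Let $\eta$ produce $n$ in the same way.

For each state $(j,b)$, put in $I_1$ an index with $D=\{(j,b)\}$. Its input can equal $1$ only if $m_j=b$, and it can be made equal to $1_{\{m_j=b\}}$. Hence requiring exactly one of the two inputs belonging to $j$ to equal $1$ forces these inputs to display $m_j$. Add two indices for which $D$ consists of the initial state. Their inputs form an arbitrary function $\chi'(n)\in\{0,1\}^2$. Define $I_2$ symmetrically, obtaining the bits of $n$ and a function $\chi(m)$.

A circuit of polynomial size can check these requirements, together with

$$\chi(m)\ne00,\qquad \chi(m)=\chi'(n)\ \text{ if }m=n,\qquad \chi(m)\ne\chi'(n)\ \text{ if $m,n$ are adjacent}.$$

Some policy passes the checks at every cell exactly when the graph is 3-colourable. Let $\lambda$ equal $1$ at the gate which signals failure and $0$ at the other gates. By Proposition 3.1, such a policy exists exactly when some stopping point always stops in $B=A\cap\{g_\lambda=0\}$. The model constructed there is acyclic.

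The last assertion follows from the time hierarchy theorem. □

**THEOREM 7.2** *There is an integer $R$ with the following property. For nine independent simple symmetric random walks, started at $0$ and absorbed at $\pm R$, no algorithm decides, given an integer reward $g$, whether $S(g)\le0$.*

**Proof.** Take the coin model constructed for the set (13), and the rewards $g=\hat\rho_t-Lp$ with $t=1/j$. By (5) and (11), it is undecidable whether their values are at most $0$. These rewards do not distinguish $o$ from $s_0$. It suffices to compute from $g$ a rational reward for the nine walks with the same value.

Divide the walks into six groups: single walks for $\xi$, $\eta$ and the coin, and pairs for the selections of $c$, $a$ and $b$. In each group we prescribe steps which imitate the corresponding tosses. We also give an integer-valued potential, convex in each coordinate. Let $\psi(u)=\operatorname{dist}(u,[-1,2])$.

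- For $\xi$ or $\eta$, move until $-1$ or $2$ is reached. The positions $0,1,-1,2$ represent $s_0$ (or $o$), $s_1,\bar s_0,\bar s_1$. The potential is $\psi$.
- For the coin, make one step. The potential is $\operatorname{dist}(u,[-1,1])$.
- For a selection from $n+1$ items, move the two walks alternately, beginning with the first, until a step $-1$ occurs or $n$ steps have been made. The potential is

$$\psi(u-v)+(u+v-n)^++\sum_{j=0}^n\big[(j-u)^++(j+1-u)^+\big](j-v)^+.\tag{15}$$

Choose $R$ so large that the prescribed steps never reach $\pm R$. Call a history of a group *legal* if it is produced by an initial part of the prescribed steps. The *drift* of a step is the expected increase of the potential. All drifts are nonnegative.

We claim that, after a legal history, the prescribed step has drift $0$ and any other step has drift at least $1/2$. This is clear for single walks. For a pair, the prescribed steps move the first walk from $(j,j)$ and the second from $(j+1,j)$, as long as $u+v<n$. At these positions the first two terms of (15) have zero second differences. The second differences of the sum in $u$ and in $v$ are $0$ and $1$ at $(j,j)$, and $1$ and $0$ at $(j+1,j)$. When the selection is over, either $u-v\in\{-1,2\}$ or $u+v=n$, and both second differences of (15) are at least $1$. This proves the claim.

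Let $\phi$ be the sum of the six potentials minus its value at the origin, and let $\sigma$ be a stopping point of the nine walks $W$. Fix the paths of the walks outside one group. Then $\sigma$ induces a stopping point of that group, which comes from a tactic by Lemma 2.1. The tactic makes an integrable number of steps, so the expected increase of the potential is the expected sum of their drifts. Considering the first step which is not prescribed, we obtain

$$\mathbb E\,\phi(W(\sigma))\ge\tfrac12\,\mathbb P(\text{some group has an illegal history at }\sigma).\tag{16}$$

If all histories at $\sigma$ are legal, the tactics can be taken to follow the prescribed steps, and the left side is $0$.

Call a box of the nine walks *proper* if all six histories are legal, and the groups for $c,a,b$ have moved only if the groups for $\xi,c,\eta$ respectively have finished. The prescribed steps define a measure-preserving map from the paths of the walks to the outcomes of the coin model. The proper boxes are exactly the preimages of its boxes. For a box with legal histories, the final position determines whether it is proper. If it is, the position also determines the final state in the coin model, up to the identification of $o$ and $s_0$.

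Define $\tilde g$ to be the corresponding value of $g$ at final positions of proper boxes, and $\min g$ elsewhere. Put

$$g^*=\tilde g-2(\max g-\min g)\,\phi.$$

Every tiling of the coin model gives a tiling by proper boxes whose expected reward under $g^*$ is the same. Conversely, (16) gives for every stopping point of the walks

$$\mathbb E\,g^*(W(\sigma))\le\mathbb E[\tilde g(W(\sigma));\ \text{the tile is proper}]+(\min g)\,\mathbb P(\text{the tile is not proper}).$$

The proper tiles correspond to disjoint boxes of the coin model. Completing these by single outcomes gives a tiling whose expected reward is at least the right side. Hence $g^*$ and $g$ have the same value. □

**Remark 7.1** The number three in Theorems 5.2 and 7.1 is the least possible, by Lemma 2.1. We do not know whether the number nine in Theorem 7.2 can be lowered to three.

## References

[1] D.S. Bernstein, R. Givan, N. Immerman and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Math. Oper. Res.*, **27** (2002), 819–840.

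[2] R. Cairoli and R.C. Dalang. *Sequential stochastic optimization.* Wiley, New York, 1996.

[3] R.C. Dalang, L.E. Trotter, Jr. and D. de Werra. On randomized stopping points and perfect graphs. *J. Combin. Theory Ser. B*, **45** (1988), 320–344.

[4] W. Hanf. Nonrecursive tilings of the plane. I. *J. Symbolic Logic*, **39** (1974), 283–285.

[5] M. Hochman and T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Ann. of Math.*, **171** (2010), 2011–2038.

[6] A.J. Kempner. On transcendental numbers. *Trans. Amer. Math. Soc.*, **17** (1916), 476–482.

[7] U. Krengel and L. Sucheston. Stopping rules and tactics for processes indexed by a directed set. *J. Multivariate Anal.*, **11** (1981), 199–229.

[8] O. Madani, S. Hanks and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, **147** (2003), 5–34.

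[9] A. Mandelbaum and R.J. Vanderbei. Optimal stopping and supermartingales over partially ordered sets. *Z. Wahrsch. verw. Gebiete*, **57** (1981), 253–264.

[10] M.L. Minsky. Recursive unsolvability of Post's problem of "tag" and other topics in theory of Turing machines. *Ann. of Math.*, **74** (1961), 437–455.

[11] C.H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. *Inform. and Control*, **71** (1986), 181–185.

[12] T. Tanaka. Bellman equations for discrete time two-parameter optimal stopping problems. *Nihonkai Math. J.*, **4** (1993), 35–52.

[13] A.J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, **9** (1996), 1051–1094.
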